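# A Frozen-Opponent Gradient Tracking Method for Distributed Minimax Optimization under Block Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimax problems whose objective is the average of $n$ smooth convex-concave functions, held by the nodes of a network of diameter $\Delta$. The average is $\mu_x$-strongly convex and $\mu_y$-strongly concave. When the local Hessians are within $\delta$ of their average, the optimal number of communication rounds is known to be linear in $\delta$. We show that only the off-diagonal Hessian block causes this linear dependence. Let $\delta_x,\delta_y,\delta_{xy}$ bound the deviations of the three blocks, and let
$$\Lambda=\max\Big\{1,\ \sqrt{\delta_x/\mu_x},\ \sqrt{\delta_y/\mu_y},\ \delta_{xy}/\sqrt{\mu_x\mu_y}\Big\}.$$
We propose a frozen-opponent gradient tracking method, FOGT, that reduces the duality gap by a factor $\epsilon$ in $\mathcal O(\Delta\Lambda\log\epsilon^{-1})$ rounds. The bound allows nonlinear, node-dependent coupling and does not involve the condition number $\kappa$. The method uses messages of $n$ vectors and $\mathcal O((\kappa+n\Lambda)\log\epsilon^{-1})$ gradient evaluations per node. If the local functions differ only by separable and bilinear terms, a light variant attains the same round complexity with single-vector messages and $\mathcal O(\kappa\log\epsilon^{-1})$ evaluations. For $\Lambda\ge10$ and $\epsilon\le1/64$, a lower bound for span methods on path graphs matches the round complexity up to an absolute constant.

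## I. Introduction

Robust learning [1], adversarial generative modeling [2] and multi-agent policy evaluation [3] all lead to games between a minimizing and a maximizing player. When the data are spread over a network, the running time is often governed by the number of successive communication rounds.

We consider $n$ nodes that cooperate to solve
$$\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^d}\ f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y),\tag{1}$$
where only node $i$ has access to $f_i$. For $L$-smooth, $\mu$-strongly convex-strongly concave (SC-SC) objectives, gradient tracking gives linear convergence despite the differences among the $f_i$ [3], [4]. Huang, Xu, Chen and Johansson [5] derived an optimistic tracking method, DOGT, by approximating a local surrogate problem with one explicit step. With accelerated consensus, they report a communication complexity proportional to $L/\mu$. This dependence is optimal when nothing relates the local functions to each other [6], [7]. Unequal convexity and concavity constants were treated in [8].

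Fewer rounds suffice when the local Hessians lie within $\delta\ll L$ of their average. For minimization, surrogate methods exploit this property [9], [10], and the optimal dependence is $\sqrt{\delta/\mu}$ [11], [12]. For minimax problems, Beznosikov et al. [13] showed that it is $\delta/\mu$, and they proposed as an extension the design of methods that use the asymmetry between the players. Kovalev et al. [12] attained the rate $\delta/\mu$ together with optimal local computation.

A single constant $\delta$ merges two kinds of heterogeneity. Nodes may disagree about each player's own cost, or about the way the players interact, and the second kind can be much smaller. The Wasserstein GAN objective, although not convex-concave in general, illustrates this structure: the local data enter only a term that does not involve the generator. This raises the question of which kind of heterogeneity is responsible for the loss of the square root.

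Existing acceleration techniques do not settle it. Methods for composite saddle-point problems [14]–[16] accelerate separable terms that are convex, whereas $f-f_i$ is generally neither convex nor concave in either variable. Single-machine theory also suggests that the blocks cannot be treated separately. Podlipnova et al. [16] proved that, for nonlinear coupling, the gradient complexity necessarily contains a product of the diagonal and off-diagonal smoothness constants. Luo et al. [17] obtain communication bounds governed by the coupling alone, but their agents split the variables rather than the summands in (1).

We determine the worst-case round complexity of span methods under blockwise similarity, for convex-concave $f_i$ with an SC-SC average. Our method FOGT needs
$$\mathcal O\left(\Delta\left(1+\sqrt{\frac{\delta_x}{\mu_x}}+\sqrt{\frac{\delta_y}{\mu_y}}+\frac{\delta_{xy}}{\sqrt{\mu_x\mu_y}}\right)\log\frac1\epsilon\right)$$
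rounds, with messages of $n$ vectors. No product term appears, and the part of the coupling shared by all nodes can be arbitrarily strong. The main new tool is an exchange identity, which moves the heterogeneity of the diagonal blocks out of the game and into a convex minimization problem. A light variant, LFOGT, uses single-vector messages when the $f_i$ differ only by separable and bilinear terms. Standard chain constructions give a matching lower bound on path graphs for $\Lambda\ge10$ and $\epsilon\le1/64$.

**Paper organization.** Section II gives the assumptions and the algorithms. Section III proves the upper and lower bounds. Section IV compares the available guarantees on an example, and Section V concludes. The supporting lemmas are in the appendix.

**Notations.** The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A bold symbol $\mathbf a=(a_1,\dots,a_n)$ collects one vector per node, and $\bar a$ is its average. We write $\mathbf 1v=(v,\dots,v)$, $\Pi\mathbf a=\mathbf a-\mathbf 1\bar a$, and $\langle\mathbf a,\mathbf b\rangle_n=\frac1n\sum_i\langle a_i,b_i\rangle$, with associated norm $\|\cdot\|_n$. The linearization of a function $H$ at $w$ is $l_H(z;w)=H(w)+\langle\nabla H(w),z-w\rangle$.

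## II. Problem Formulation and Algorithm Design

### A. Distributed Minimax Optimization under Block Similarity

Let $z=(x,y)$, $F_i=(\nabla_xf_i,-\nabla_yf_i)$, $F=\frac1n\sum_iF_i$ and $r_i=f_i-f$.

**Assumption 1 (Convexity and concavity).** Each $f_i$ is convex in $x$ and concave in $y$. The average $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, with $\mu_x,\mu_y>0$.

**Assumption 2 (Smoothness).** Each $F_i$ is $L$-Lipschitz.

**Assumption 3 (Block similarity).** For all $i$ and all $z=(x,y)$, $z'=(x',y')$,
$$\begin{aligned}\|\nabla_xr_i(z)-\nabla_xr_i(z')\|&\le\delta_x\|x-x'\|+\delta_{xy}\|y-y'\|,\\ \|\nabla_yr_i(z)-\nabla_yr_i(z')\|&\le\delta_{xy}\|x-x'\|+\delta_y\|y-y'\|.\end{aligned}$$

**Assumption 4 (Network).** The nodes form a known, connected, undirected graph of diameter $\Delta\ge1$. In one round, every node may send a message to each neighbor.

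For twice differentiable functions, Assumption 3 bounds the three blocks of $\nabla^2f_i-\nabla^2f$. With equal constants it is the similarity assumption of [13]. By Assumption 2, we may and do take all three constants to be at most $2L$. The next assumption is used only for LFOGT.

**Assumption 5 (Bilinear differences).** There are functions $a_i,b_i$ and matrices $B_i$ such that $r_i(x,y)=a_i(x)+x^\top B_iy-b_i(y)$.

Assumption 5 holds for all quadratic problems and all bilinearly coupled problems. It also holds whenever the nodes share one coupling term, which may be nonlinear.

Define $\kappa=L/\min\{\mu_x,\mu_y\}$ and
$$\Lambda=\max\left\{1,\sqrt{\frac{\delta_x}{\mu_x}},\sqrt{\frac{\delta_y}{\mu_y}},\frac{\delta_{xy}}{\sqrt{\mu_x\mu_y}}\right\}.\tag{2}$$
The algorithms and proofs are written in the rescaled variables $(\sqrt{\mu_x}\,x,\sqrt{\mu_y}\,y)$. In these variables each $F_i$ is $\kappa$-Lipschitz, and
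$$\mu_x=\mu_y=1,\qquad\delta_x,\delta_y\le\Lambda^2,\qquad\delta_{xy}\le\Lambda.\tag{3}$$

For $z=(x,y)$ and $v=(v_x,v_y)$, let
$$K_i(z,v)=f_i(x,v_y)-f_i(v_x,y),\qquad K=\frac1n\sum_iK_i.$$
Each $K_i(\cdot,v)$ is convex, $K(\cdot,v)$ is $1$-strongly convex, and $K(z,v)=-K(v,z)$. We measure accuracy by the duality gap
$$\Psi(z)=\max_vK(z,v)=\max_{y'}f(x,y')-\min_{x'}f(x',y),$$
which is unaffected by the rescaling. Given a starting point $u_0$, we call $z$ an *$\epsilon$-solution* if $\Psi(z)\le\epsilon\Psi(u_0)$. The gap also controls the distance to the unique saddle point $z^*$ (Lemma 1).

### B. Algorithm Design

Let $u$ be the current iterate, known to all nodes. Freezing each player's opponent at $u$ gives the convex functions
$$G_i(z)=K_i(z,u),\qquad G(z)=K(z,u).$$
They satisfy $\min G=-\Psi(u)$. The gradient $\nabla G_i(z)=(\nabla_xf_i(x,u_y),-\nabla_yf_i(u_x,y))$ costs two evaluations of $\nabla f_i$.

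For a comparison point $v$, define $e_i$ by the *exchange identity*
$$K_i(z,v)+G(z)=K(z,v)+G_i(z)+e_i(z).\tag{4}$$
The separable part of $r_i$ cancels from $\nabla e_i$. Consequently, $e_i$ is $\delta_{xy}\|u-v\|$-Lipschitz regardless of $\delta_x$ and $\delta_y$ (Lemma 2).

By (4), a node that adds the global function $G$ to its local game is effectively playing the global game, apart from two extra terms. The term $G_i$ is convex, so it has an affine minorant, whose slope $h_i$ the node subtracts. The term $e_i$ is controlled by a consensus multiplier whose required size depends only on $\delta_{xy}$. This leads to the surrogate operator
$$F_i(z)+\nabla G(z)-h_i.\tag{5}$$

Since $G$ is convex, its gradient can be evaluated at a running average of the iterates, as in [14], [20]. Following [9], [10], we split $\nabla G=\nabla G_i+C_i$, with the tracking correction
$$C_i=\nabla G-\nabla G_i.$$
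The local terms are treated implicitly, while $C_i$ is predicted and then corrected. This is an inexact forward-backward-forward step [18], [19], with a relative stopping rule as in [12].

Algorithm 1 states this inner loop for a local map $P_i$ and a communicated map $Q_i$. We use it in three modes.

| Mode | $P_i(z,w)$ | $Q_i(\mathbf w)$ | Purpose |
|---|---|---|---|
| (a) | $\nabla G_i(w)$ | $C_i(w_i)$ | find the slopes $h_i$ |
| (b) | $F_i(z)-h_i+\nabla G_i(w)$ | $C_i(w_i)$ | handle the surrogate (5) |
| (c) | $F_i(z)$ | $C_i(\bar w)$ | light variant |

The parameters are
$$T=\lceil128\Lambda\rceil,\qquad\gamma_t=\frac{t}{4T\Lambda},\qquad\alpha_t=\frac2{t+1},\qquad\Gamma=\sum_{t=1}^T\gamma_t=\frac{T+1}{8\Lambda}\in[16,17].\tag{6}$$

---

**Algorithm 1: Inner loop at $u$**

**Initialization:** $s_{i,0}=w_{i,0}=u$ and $\xi_{i,0}=0$.

For $t=1,\dots,T$, each node $i$ does the following.

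1. Communicate to obtain $\bar s_{t-1}$ and $\hat Q_{i,t}=Q_i\big((1-\alpha_t)\mathbf w_{t-1}+\alpha_t\mathbf s_{t-1}\big)$.
2. Locally find $z_{i,t}$ with $\|M_{i,t}(z_{i,t})\|\le\frac12\|z_{i,t}-s_{i,t-1}\|$, where
$$M_{i,t}(z)=z-s_{i,t-1}+\gamma_t\Big[P_i\big(z,(1-\alpha_t)w_{i,t-1}+\alpha_tz\big)+\hat Q_{i,t}+\Lambda\xi_{i,t-1}\Big].$$
3. Set $w_{i,t}=(1-\alpha_t)w_{i,t-1}+\alpha_tz_{i,t}$ and $\eta_{i,t}=\xi_{i,t-1}+\gamma_t\Lambda(s_{i,t-1}-\bar s_{t-1})$.
4. Communicate to obtain $\bar z_t$ and $g_{i,t}=P_i(z_{i,t},w_{i,t})+Q_i(\mathbf w_t)$.
5. Set $s_{i,t}=s_{i,t-1}-\gamma_t(g_{i,t}+\Lambda\eta_{i,t})$ and $\xi_{i,t}=\xi_{i,t-1}+\gamma_t\Lambda(z_{i,t}-\bar z_t)$.

---

**Algorithm 2: Frozen-Opponent Gradient Tracking (FOGT)**

**Initialization:** a common point $u_0$.

For $k=0,1,\dots$:

1. Run Algorithm 1 at $u=u_k$ in mode (a). From this run, node $i$ forms
$$h_i=\frac1{n\Gamma}\sum_{t=1}^T\sum_{j=1}^n\gamma_t\nabla G_i(w_{j,t}).$$
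2. Run Algorithm 1 afresh at $u=u_k$ in mode (b).
3. Set $u_{k+1}=\frac12(u_k+\bar w_T)$, with $\bar w_T$ from the latest run.

---

The light variant **LFOGT** replaces steps 1 and 2 of Algorithm 2 by a single run in mode (c).

## III. Convergence Analysis

For a run of Algorithm 1 and a point $v$, write
$$S(v)=\frac1\Gamma\sum_{t=1}^T\gamma_t\langle\mathbf g_t,\mathbf z_t-\mathbf 1v\rangle_n.$$
Lemma 4 shows that, in every mode and for every $v$,
$$S(v)+\Lambda\|u-v\|\,\|\Pi\mathbf w_T\|_n\le\tfrac1{16}\|u-v\|^2.\tag{7}$$
Together with Lemma 2, this gives
$$S(v)-\frac1n\sum_ie_i(w_{i,T})\le\tfrac1{16}\|u-v\|^2.\tag{8}$$

### A. Linear Convergence

The duality gap itself serves as the Lyapunov function.

**Theorem 1.** Under Assumptions 1–4, the iterates of FOGT satisfy
$$\Psi(u_k)\le(2/3)^k\,\Psi(u_0)\qquad\text{for all }k\ge0.$$
Under Assumptions 1–5, the same holds for LFOGT.

*Proof.* Fix $k$, and let $u=u_k$ and $u^+=u_{k+1}$. We first show that both methods satisfy
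$$K(\bar w_T,v)+K(u,v)\le\Psi(u)+\tfrac18\|u-v\|^2\qquad\text{for all }v.\tag{9}$$

*Step 1: the run in mode (a).* Here $g_{j,t}=\nabla G(w_{j,t})$. Using the points of this run, define the affine functions
$$m_i(z)=\frac1{n\Gamma}\sum_{t,j}\gamma_t\,l_{G_i}(z;w_{j,t}),\qquad m=\frac1n\sum_im_i.$$
Then $\nabla m_i=h_i$, and $m_i\le G_i$ because $G_i$ is convex. We have
$$l_G(v;w_{j,t})=l_G(z_{j,t};w_{j,t})-\langle g_{j,t},z_{j,t}-v\rangle.$$
Averaging over $t$ and $j$, and applying Lemma 3 and (7), we obtain
$$m(v)\ge\frac1n\sum_jG(w_{j,T})-S(v)\ge-\Psi(u)-\tfrac1{16}\|u-v\|^2.\tag{10}$$

*Step 2: the run in mode (b).* Now $g_{i,t}=F_i(z_{i,t})+\nabla G(w_{i,t})-h_i$. Write $w_i=w_{i,T}$, which by Lemma 3 is the $\gamma_t$-weighted average of the $z_{i,t}$. The three parts of $g_{i,t}$ satisfy
$$\begin{aligned}
\frac1\Gamma\sum_t\gamma_t\langle F_i(z_{i,t}),z_{i,t}-v\rangle&\ge K_i(w_i,v),\\
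\frac1\Gamma\sum_t\gamma_t\langle\nabla G(w_{i,t}),z_{i,t}-v\rangle&\ge G(w_i)-G(v),\\
-\frac1\Gamma\sum_t\gamma_t\langle h_i,z_{i,t}-v\rangle&=m_i(v)-m_i(w_i)\ge m_i(v)-G_i(w_i).
\end{aligned}$$
The first line uses Lemma 1(i) and Jensen's inequality. The second uses Lemma 3 and $l_G(v;w_{i,t})\le G(v)$. The third uses $m_i\le G_i$.

By the exchange identity (4),
$$K_i(w_i,v)+G(w_i)-G_i(w_i)=K(w_i,v)+e_i(w_i).$$
We add the three lines and average over $i$. Since $K(\cdot,v)$ is convex and $-G(v)=K(u,v)$, this yields
$$S(v)\ge K(\bar w_T,v)+K(u,v)+m(v)+\frac1n\sum_ie_i(w_i).$$
Combining this with (8) and (10) proves (9) for FOGT.

*Step 3: the run in mode (c).* Here $g_{i,t}=F_i(z_{i,t})+C_i(\bar w_t)$. Let $H_i=K_i(\cdot,v)$ and $H=K(\cdot,v)$. Differentiating (4) gives $\nabla H_i+C_i=\nabla H+\nabla e_i$. By Lemma 2, $\sum_iC_i=0$ and $\sum_ie_i=0$, and each $e_i$ is affine under Assumption 5. Lemma 1(i) and the convexity of $H_i$ therefore give
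$$\begin{aligned}
\langle\mathbf g_t,\mathbf z_t-\mathbf 1v\rangle_n
&\ge\frac1n\sum_i\Big[H_i(z_{i,t})+\langle C_i(\bar w_t),z_{i,t}-\bar w_t\rangle\Big]\\
&\ge H(\bar w_t)+\frac1n\sum_i\langle\nabla H_i(\bar w_t)+C_i(\bar w_t),z_{i,t}-\bar w_t\rangle\\
&=l_H(\bar z_t;\bar w_t)+\frac1n\sum_ie_i(z_{i,t}).
\end{aligned}$$
Taking the weighted average over $t$ and using Lemma 3, we get $S(v)\ge K(\bar w_T,v)+\frac1n\sum_ie_i(w_{i,T})$. Hence $K(\bar w_T,v)\le\frac1{16}\|u-v\|^2$ by (8). Since $K(u,v)\le\Psi(u)$, (9) holds for LFOGT.

*Step 4: contraction.* Let $v$ maximize $K(u^+,\cdot)$. The function $K(\cdot,v)$ is $1$-strongly convex, and $u^+$ is the midpoint of $u$ and $\bar w_T$. Thus
$$K(\bar w_T,v)+K(u,v)\ge2\Psi(u^+)+\|u^+-u\|^2.$$
By Lemma 1(iii), $\|u-v\|^2\le2\|u^+-u\|^2+4\Psi(u^+)$. Substituting both bounds into (9) gives
$$2\Psi(u^+)+\|u^+-u\|^2\le\Psi(u)+\tfrac14\|u^+-u\|^2+\tfrac12\Psi(u^+).$$
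Therefore $\Psi(u^+)\le\frac23\Psi(u)$. ∎

**Remark 1.** Step 2 never requires the corrections to cancel the full heterogeneity. The consensus multiplier only has to dominate the functions $e_i$, which accounts for the term linear in $\delta_{xy}$. The diagonal constants enter only through the prediction of $C_i$ at averaged points, where they are multiplied by $\alpha_t$. This produces their square roots.

### B. Optimal Round Complexity

**Theorem 2.** Let $0<\epsilon\le1/2$, and perform step 2 of Algorithm 1 as in Lemma 5.

(i) Under Assumptions 1–4, FOGT finds an $\epsilon$-solution in $\mathcal O(\Delta\Lambda\log\epsilon^{-1})$ rounds. Each message contains at most $n$ vectors of $\mathbb R^{p+d}$, and each node evaluates $\mathcal O((\kappa+n\Lambda)\log\epsilon^{-1})$ gradients.

(ii) Under Assumptions 1–5, LFOGT finds an $\epsilon$-solution in $\mathcal O(\Delta\Lambda\log\epsilon^{-1})$ rounds. Each message contains one vector, and each node evaluates $\mathcal O(\kappa\log\epsilon^{-1})$ gradients.

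All hidden constants are absolute.

*Proof.* By Theorem 1, $\lceil\log_{3/2}\epsilon^{-1}\rceil$ outer iterations suffice. It remains to bound the cost of one run of Algorithm 1. Fix a breadth-first spanning tree, whose depth is at most $\Delta$.

In modes (a) and (b), steps 1 and 4 are implemented as follows. The vectors $s_{j,t-1}$, respectively $z_{j,t}$, are gathered at the root and broadcast. Every node can then form all $n$ query points, and node $i$ evaluates $\nabla G_i$ at each of them. The $n$ sums of these gradients are accumulated along the tree and broadcast. This takes at most $4\Delta$ rounds, with at most $n$ vectors per message and $2n$ evaluations per node. It also supplies all the terms of $h_i$.

In mode (c), only $\bar s_{t-1}$ or $\bar z_t$ and one sum of gradients are needed. This takes at most $4\Delta$ rounds, with one vector per message and two evaluations per node.

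A run thus takes at most $8\Delta T=\mathcal O(\Delta\Lambda)$ rounds, after which every node knows $\bar w_T$. By Lemma 5, (6) and $\Lambda\le2\kappa$, its local solves cost each node
$$\sum_{t=1}^T\mathcal O(1+\gamma_t\kappa)=\mathcal O(T+\Gamma\kappa)=\mathcal O(\kappa)$$
evaluations. Adding these costs proves both claims. ∎

For the lower bound we use the customary class of *span methods* [11], [13], [21], which contains FOGT and LFOGT started at $u_0=0$. Node $i$ has a memory $\mathcal X_i\times\mathcal Y_i$, a product of subspaces that initially equal $\{0\}$. The rules are as follows.

- Between rounds, a node may repeat the following operation finitely many times. It picks $z$ in its memory and adds to the memory the two blocks of $F_i(z)$, or the two blocks of the solution $z'$ of
$$F_i(z')+\big(\beta_x(x'-x),\ \beta_y(y'-y)\big)=0,\qquad\beta_x,\beta_y>0.$$
- In a round, each memory is replaced by its sum with the memories of the neighbors. Message sizes are unrestricted.
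- The output lies in the sum of all memories.

**Theorem 3.** Let $\mu_x,\mu_y>0$ and $\delta_x,\delta_y,\delta_{xy}\ge0$ be such that $\Lambda\ge10$. Let $\Delta\ge1$ be an integer, and let $0<\epsilon\le1/64$. On the path of diameter $\Delta$, there is a quadratic problem satisfying Assumptions 1–4, for some $L,p,d$, on which every span method needs at least
$$\frac{\Delta\Lambda}{60}\ln\frac1\epsilon$$
rounds to find an $\epsilon$-solution from $u_0=0$.

*Proof.* We adapt the chains of [11], [13], [22], choosing the boundary terms to suit the gap criterion. We work in the rescaled variables.

Let $n=\Delta+1$ and $\nu=\lceil n/3\rceil$. The first $\nu$ nodes and the last $\nu$ nodes are at distance $\Delta'=n-2\nu+1\ge\Delta/3$. We use coordinates $\zeta_1,\dots,\zeta_N$ with $N\ge3$ odd, a common function $f_0$, and links $\varphi_j(\zeta_j,\zeta_{j+1})$ for $1\le j<N$. Set
$$f_i=\begin{cases}f_0+\frac n\nu\sum_{j\text{ odd}}\varphi_j,&i\le\nu,\\ f_0+\frac n\nu\sum_{j\text{ even}}\varphi_j,&i>n-\nu,\\ f_0,&\text{otherwise.}\end{cases}$$
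Then $f=f_0+\sum_j\varphi_j$ and $n/\nu\le3$.

*Case 1: a diagonal term attains the maximum in (2).* By exchanging the players, we may assume that it is the $x$-term. Let $x=\zeta$, $y\in\mathbb R$ and $c=\Lambda^2/6$. Define $q\in(0,1)$ by $c(1-q)^2=q$, and put
$$f_0=\frac{\|x\|^2-y^2}2+\frac{c(1-q)}2\zeta_N^2-\frac{\zeta_1}{1-q},\qquad\varphi_j=\frac c2(\zeta_{j+1}-\zeta_j)^2.$$
The Hessians of $f_i-f_0$ and $f-f_0$ in $x$ both lie between $0$ and $6cI$, so Assumption 3 holds. Substitution shows that $\zeta_j^*=q^{j-1}$, $y^*=0$ and $\Psi(0)=1/(2(1-q))$. The identity $2\sinh(\frac12\ln\frac1q)=c^{-1/2}$ gives $2\ln\frac1q\le2\sqrt6/\Lambda$.

*Case 2: the coupling term attains the maximum.* Let $x$ consist of the odd coordinates and $y$ of the even ones. Let $c=\Lambda/5\ge2$, and define $q\in(0,1)$ by $c(1-q^2)=q$. Then $2\sinh(\ln\frac1q)=1/c$, so $2\ln\frac1q\le5/\Lambda$ and $cq\ge1$. Set $c_1=\sqrt{c/q}\in[1,c]$ and $c_j=c$ for $j\ge2$, and put
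$$f_0=\frac{\|x\|^2-\|y\|^2}2+\frac{cq}2\zeta_N^2-2c_1\zeta_1,\qquad\varphi_j=(-1)^{j+1}c_j\zeta_j\zeta_{j+1}.$$
Each $r_i$ is bilinear with norm at most $3c+2c=\Lambda$, so Assumption 3 holds. For $1<j<N$, the $j$th component of $F$ is $\zeta_j+c_j\zeta_{j+1}-c_{j-1}\zeta_{j-1}$. Substituting into these components and the two boundary components shows that $\zeta_1^*=c_1$ and $\zeta_j^*=q^{j-2}$ for $j\ge2$. Moreover, $\Psi(0)=2c_1^2=2/(1-q^2)$.

In both cases,
$$\zeta_j^*\ge q^{j-1},\qquad\Psi(0)\le\frac2{1-q^2},\qquad2\ln\frac1q\le\frac5\Lambda.\tag{11}$$
Choose $N$ so large that $q^{2N}\le4\epsilon$.

*Propagation.* For $j\ge1$, let $V_j$ be the subspace on which all coordinates after $\zeta_j$ vanish. If a node does not hold $\varphi_j$, its Hessian does not couple the first $j$ coordinates with the later ones, so its local operations preserve $V_j$. Vectors outside $V_j$ therefore originate only at holders of $\varphi_j$, and they travel at most one edge per round.

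The first node to leave $V_{j+1}$ must hold $\varphi_{j+1}$. It does not hold $\varphi_j$, so it must already have received a vector outside $V_j$ that originated at distance at least $\Delta'$. By induction, no memory leaves $V_j$ before $(j-1)\Delta'$ rounds have been completed. After $R$ rounds, the output $z$ thus lies in $V_k$ with $k=2+\lfloor R/\Delta'\rfloor$.

*Accuracy.* If $k<N$, Lemma 1(ii) and (11) give
$$\Psi(z)\ge\frac12\sum_{j=k+1}^Nq^{2(j-1)}\ge\frac{q^{2k}-q^{2N}}4\,\Psi(0).$$
An $\epsilon$-solution then requires $q^{2k}\le8\epsilon$, and this inequality also holds if $k\ge N$. By (11),
$$2+\frac{3R}\Delta\ge k\ge\frac\Lambda5\ln\frac1{8\epsilon}.$$
The right side is at least $4$, and $\ln\frac1{8\epsilon}\ge\frac12\ln\frac1\epsilon$. Hence $3R/\Delta\ge\frac\Lambda{20}\ln\frac1\epsilon$. ∎

**Remark 2.** Let $\mu_x=\mu_y=\mu$ and $\delta=\max\{\delta_x,\delta_y,\delta_{xy}\}\ge\mu$. Then $\Lambda\le\delta/\mu$, so our round bound is never of larger order than those of [12], [13]. If $\delta_{xy}\le\sqrt{\delta\mu}$, then $\Lambda\le\sqrt{\delta/\mu}$. In this regime, the game is solved within the optimal order of rounds for distributed minimization.

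**Remark 3.** Our methods aggregate over a spanning tree instead of using gossip. To compare with [5], suppose the graph supports a symmetric stochastic matrix $W$ with $\rho_W=\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2^2<1$. The Chebyshev diameter bound [24] gives $\Delta=\mathcal O\big((1-\sqrt{\rho_W})^{-1/2}\log n\big)$. Up to the factor $\log n$, Theorem 2 therefore replaces $\kappa$ by $\Lambda$ in the round complexity reported in [5].

## IV. An Illustrative Example

We compare the guarantees analytically on a two-node family with nonlinear coupling. Let $D\ge4$. Let $f$ be any $1$-strongly convex-strongly concave function whose gradient has block Lipschitz constants $L_x=L_y=D$ and $L_{xy}=\sqrt D$. Assign
$$f_1=\tfrac12\|x\|^2-\tfrac12\|y\|^2,\qquad f_2=2f-f_1.$$
Assumptions 1–4 hold with $\delta_x=\delta_y=D$ and $\delta_{xy}=\sqrt D$, so $\Lambda=\sqrt D$.

Theorem 2.4 of [16] concerns exactly this class of functions $f$, over all dimensions. It states that reducing the distance to $z^*$ by a factor $\epsilon'\le1/2$ requires
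$$\Omega\Big(\big(L_x+L_y+L_{xy}\sqrt{L_xL_y}+L_{xy}^2\big)^{1/2}\log\tfrac1{\epsilon'}\Big)=\Omega\big(D^{3/4}\log\tfrac1{\epsilon'}\big)$$
gradient evaluations in the worst case.

The operator $F$ is $2D$-Lipschitz. By Lemma 1(ii), an $\epsilon$-solution reduces the distance by the factor $2D\sqrt\epsilon$, which is at most $\epsilon^{1/4}$ when $\epsilon\le(2D)^{-4}$. A gradient of $f_2$ carries the same information as a gradient of $f$. For such $\epsilon$, we obtain the following worst-case comparison.

| Method | Rounds divided by $\log\epsilon^{-1}$ |
|---|---|
| Guarantees of [5], [12], [13] | $\mathcal O(D)$ |
| Any method that accesses $f_2$ through $\mathcal O(1)$ gradients per round | $\Omega(D^{3/4})$ |
| FOGT | $\mathcal O(D^{1/2})$ |

The second row covers single-loop methods such as DOGT. It also covers methods in which node 1 solves subproblems and node 2 only returns a bounded number of gradients per round. Neither design can attain the round complexity of Theorem 2.

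## V. Conclusion

For convex-concave local functions with an SC-SC average, the worst-case round complexity of span methods over graphs of diameter $\Delta$ is $\Theta(\Delta\Lambda\log\epsilon^{-1})$, provided $\Lambda\ge10$ and $\epsilon\le1/64$. Heterogeneity in each player's own curvature enters through a square root, and only heterogeneity in the coupling enters linearly. FOGT attains this bound with messages of $n$ vectors. LFOGT attains it with single-vector messages when the local functions differ by separable and bilinear terms. Whether a constant number of vectors per message suffices in general remains open.

## Appendix: Supporting Lemmas

Throughout the appendix, Assumptions 1–3 hold in the normalization (3).

**Lemma 1 (Duality gap).** For all $z$, the following hold.

(i) $K_i(z,v)\le\langle F_i(z),z-v\rangle$ for all $i$ and $v$.

(ii) $\frac12\|z-z^*\|^2\le\Psi(z)\le\frac12\|F(z)\|^2$.

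(iii) The maximizer $v$ of $K(z,\cdot)$ satisfies $\|v-z\|^2\le2\Psi(z)$.

*Proof.* The function $K_i(z,\cdot)$ is concave, vanishes at $z$, and has gradient $-F_i(z)$ there. This proves (i).

The same argument with strong concavity gives $K(z,v)\le\langle F(z),z-v\rangle-\frac12\|z-v\|^2$, which yields the upper bound in (ii). The $1$-strongly convex function $K(\cdot,z^*)$ has value and gradient zero at $z^*$. Hence $\Psi(z)\ge K(z,z^*)\ge\frac12\|z-z^*\|^2$.

For (iii), strong concavity at the maximizer gives $0=K(z,z)\le\Psi(z)-\frac12\|v-z\|^2$. ∎

The next lemma separates the roles of the diagonal and off-diagonal blocks.

**Lemma 2 (Block similarity).** Fix $u$ and $v$. Each $C_i$ is $\Lambda^2$-Lipschitz, $\sum_iC_i=0$, and $\sum_ie_i=0$. For every $\mathbf w$,
$$\frac1n\sum_ie_i(w_i)\ge-\Lambda\|u-v\|\,\|\Pi\mathbf w\|_n.$$
Under Assumption 5, each $e_i$ is affine.

*Proof.* The definitions give
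$$\begin{aligned}C_i(z)&=\big(-\nabla_xr_i(x,u_y),\ \nabla_yr_i(u_x,y)\big),\\ e_i(z)&=r_i(x,v_y)-r_i(x,u_y)-r_i(v_x,y)+r_i(u_x,y).\end{aligned}$$
Both sums vanish because $\sum_ir_i=0$. Each block of $C_i$ depends only on its own variable, so $C_i$ is Lipschitz with constant $\max\{\delta_x,\delta_y\}\le\Lambda^2$.

By Assumption 3, the two blocks of $\nabla e_i$ have norms at most $\delta_{xy}\|v_y-u_y\|$ and $\delta_{xy}\|v_x-u_x\|$. Thus $\|\nabla e_i\|\le\delta_{xy}\|u-v\|\le\Lambda\|u-v\|$, and
$$\frac1n\sum_ie_i(w_i)=\frac1n\sum_i\big[e_i(w_i)-e_i(\bar w)\big]\ge-\Lambda\|u-v\|\cdot\frac1n\sum_i\|w_i-\bar w\|.$$
The Cauchy–Schwarz inequality gives the stated bound.

Under Assumption 5, $e_i(z)$ equals $x^\top B_i(v_y-u_y)-(v_x-u_x)^\top B_iy$ plus a constant. ∎

The following property of running averages is known [14], [20]. We include its short proof.

**Lemma 3 (Averaging).** Let $w_t=(1-\alpha_t)w_{t-1}+\alpha_tz_t$ for $t=1,\dots,T$. Then $w_T=\Gamma^{-1}\sum_t\gamma_tz_t$, and every differentiable convex function $H$ satisfies
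$$\frac1\Gamma\sum_{t=1}^T\gamma_t\,l_H(z_t;w_t)\ge H(w_T).$$

*Proof.* Let $\Gamma_t=\sum_{\tau\le t}\gamma_\tau$, so that $\Gamma_0=0$ and $\alpha_t=\gamma_t/\Gamma_t$. Then $\Gamma_tw_t=\Gamma_{t-1}w_{t-1}+\gamma_tz_t$, which proves the first claim. It also gives $\gamma_t(z_t-w_t)=\Gamma_{t-1}(w_t-w_{t-1})$. By convexity,
$$\begin{aligned}\gamma_t\,l_H(z_t;w_t)&=\gamma_tH(w_t)+\Gamma_{t-1}\langle\nabla H(w_t),w_t-w_{t-1}\rangle\\&\ge\Gamma_tH(w_t)-\Gamma_{t-1}H(w_{t-1}).\end{aligned}$$
Summing over $t$ proves the second claim. ∎

We now prove the estimate for the inner loop, using the relative-error argument of [19].

**Lemma 4 (Inner loop).** In each of the modes (a)–(c), inequality (7) holds for every $v$.

*Proof.* By induction, $\bar\xi_t=\bar\eta_t=0$. We work with pairs of collections, whose inner product is the sum of the two products $\langle\cdot,\cdot\rangle_n$. Define
$$\sigma_t=(\mathbf s_t,\boldsymbol\xi_t),\qquad\theta_t=(\mathbf z_t,\boldsymbol\eta_t),\qquad A_t=(\mathbf g_t+\Lambda\boldsymbol\eta_t,\ -\Lambda\Pi\mathbf z_t).$$
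Step 5 of Algorithm 1 reads $\sigma_t=\sigma_{t-1}-\gamma_tA_t$. The explicitly treated terms form the map
$$\mathcal Q_t(\mathbf z,\boldsymbol\eta)=\Big(Q\big((1-\alpha_t)\mathbf w_{t-1}+\alpha_t\mathbf z\big)+\Lambda\boldsymbol\eta,\ -\Lambda\Pi\mathbf z\Big),$$
where $Q=(Q_1,\dots,Q_n)$. By Lemma 2, $Q$ is $\Lambda^2$-Lipschitz in $\|\cdot\|_n$ in every mode. Hence $\gamma_t\mathcal Q_t$ is Lipschitz with constant at most
$$\gamma_t\alpha_t\Lambda^2+\gamma_t\Lambda\le\frac\Lambda{2T}+\frac14\le\frac12.$$

The definitions in steps 1–4 give the identity
$$\gamma_tA_t+\theta_t-\sigma_{t-1}=\Big(\big(M_{i,t}(z_{i,t})\big)_{i=1}^n,\ 0\Big)+\gamma_t\big(\mathcal Q_t(\theta_t)-\mathcal Q_t(\sigma_{t-1})\big).$$
Both terms on the right have norm at most $\frac12\|\theta_t-\sigma_{t-1}\|$, the first by the stopping rule and the second by the Lipschitz bound. Therefore, for any pair $\theta$,
$$\begin{aligned}\|\sigma_{t-1}-\theta\|^2-\|\sigma_t-\theta\|^2&=2\gamma_t\langle A_t,\theta_t-\theta\rangle+\|\theta_t-\sigma_{t-1}\|^2-\|\gamma_tA_t+\theta_t-\sigma_{t-1}\|^2\\&\ge2\gamma_t\langle A_t,\theta_t-\theta\rangle.\end{aligned}$$

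Take $\theta=(\mathbf 1v,\boldsymbol\omega)$ with $\bar\omega=0$. Since $\bar\eta_t=0$, the terms containing $\boldsymbol\eta_t$ cancel, leaving
$$\langle A_t,\theta_t-\theta\rangle=\langle\mathbf g_t,\mathbf z_t-\mathbf 1v\rangle_n+\Lambda\langle\boldsymbol\omega,\Pi\mathbf z_t\rangle_n.$$
Summing over $t$ and using $\sigma_0=(\mathbf 1u,0)$ and Lemma 3, we obtain
$$S(v)+\Lambda\langle\boldsymbol\omega,\Pi\mathbf w_T\rangle_n\le\frac{\|u-v\|^2+\|\boldsymbol\omega\|_n^2}{2\Gamma}.$$
Choose $\boldsymbol\omega=\|u-v\|\,\Pi\mathbf w_T/\|\Pi\mathbf w_T\|_n$, or $\boldsymbol\omega=0$ if $\Pi\mathbf w_T=0$. Since $\Gamma\ge16$, this gives (7). ∎

Finally, we bound the local work in the manner of [12].

**Lemma 5 (Local computation).** Step 2 of Algorithm 1 can be performed with $\mathcal O(1+\gamma_t\kappa)$ evaluations of $\nabla f_i$.

*Proof.* We use the fast extragradient method of Lee and Kim [23]. For a monotone $\beta$-Lipschitz operator $M$ with a zero $z^\circ$, its $j$th iterate costs $2j$ evaluations of $M$ and satisfies
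$$\|M(z^j)\|\le\frac{2\beta\|z^0-z^\circ\|}{j}.$$

The maps $F_i$ and $\nabla G_i$ are monotone and $\kappa$-Lipschitz. Hence $M=M_{i,t}$ is $1$-strongly monotone and $\beta$-Lipschitz with $\beta=1+2\gamma_t\kappa$. It has a unique zero $z^\circ$, and each of its evaluations costs at most three gradients of $f_i$.

Start from $s=s_{i,t-1}$ and take $j=\lceil6\beta\rceil$. Strong monotonicity gives $\|z^j-z^\circ\|\le\|M(z^j)\|$, so
$$\|M(z^j)\|\le\tfrac13\|s-z^\circ\|\le\tfrac13\|s-z^j\|+\tfrac13\|M(z^j)\|.$$
Rearranging gives $\|M(z^j)\|\le\frac12\|z^j-s\|$, which is the stopping rule. ∎
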